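# Existence and regularity of optimal strategies for a time-dependent harvesting problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the harvesting of a population governed by a semilinear heat equation with Neumann conditions, in a smooth bounded domain of any dimension, starting from a bounded and uniformly positive density. We attach a canonical state to every finite nonnegative space-time measure of effort. Under semicontinuity and coercivity conditions on the cost and on the capacity constraint, the payoff attains its maximum. Suppose further that the capacity weight is positive and $C^2$, that the unit cost is a positive $C^2$ function plus a nonnegative lower semicontinuous function of position, and that the marginal cost is positive and continuous. Then every optimal strategy lies in $L^2_{\rm loc}(0,T;H^1(\Omega)')$, and its state is the unique weak solution of the equation. Moreover, the strategy is a locally square integrable function in each interior region where the unit cost is $C^2$. No smallness or concavity is assumed.

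**Key words.** optimal harvesting, bilinear control, measure-valued controls, regularity of optimal controls

**AMS subject classifications.** 35Q93, 35K58, 49J20, 49N25, 49N60

## 1. Introduction

Let $\varphi(t,x)$ be the density of a fish population in a bounded region $\Omega\subset\mathbb R^N$, and let $\mu\ge0$ be the fishing effort of a company during a season $[0,T]$. The population diffuses, reproduces, and is caught at a rate proportional to the effort:

$$
\begin{cases}
\partial_t\varphi=\Delta\varphi+g(t,x,\varphi)-\varphi\mu, & t>0,\ x\in\Omega,\\
\partial_\nu\varphi=0, & t>0,\ x\in\partial\Omega,\\
\varphi(0,x)=\varphi_0(x), & x\in\Omega.
\end{cases}\tag{1.1}
$$

Here $\nu$ is the outer normal, and the logistic law is the standard example of $g$. The company maximizes its net gain

$$
J(\mu)=\int\varphi\,d\mu-\Psi\Big(\int c\,d\mu\Big),\tag{1.2}
$$

where $c(t,x)$ is the unit cost of effort, equal to $+\infty$ inside a marine park. The size of the fleet limits the effort $\mu_t$ available at time $t$:

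$$
\int_{\overline\Omega}b(t,x)\,d\mu_t(x)\le1\qquad\text{for a.e. }t.\tag{1.3}
$$

The cost and the constraint bound only the mass of $\mu$, so maximizing sequences may concentrate. One must then give a meaning to (1.1) and (1.2) for measures, and decide how singular an optimal measure can be.

The closest earlier work is by Coclite and Garavello [11]. They construct a weak solution of (1.1) when $\mu_t=\Phi_0-\operatorname{div}\Phi$, with $\Phi_0\in L^\infty(0,T;L^1)$ and $\Phi\in L^\infty(0,T;L^2)$ supported away from $\partial\Omega$. They leave its uniqueness open. Their main result [11, Theorem 4.1] produces a measure and an associated solution whose gain is at least the supremum of $J$ over a class $\mathcal N$ of integrable strategies. As they explain in [11, Remark 4.2], this solves a relaxed problem: the decomposition is not available for the limit measure, and neither their solution map nor $J$ is defined on it.

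We improve this result in three ways.

1. We define the state and the payoff for every finite nonnegative measure on $[0,T]\times\overline\Omega$ (Theorem 3.2). For the coefficients of [11], the weak solution is unique and coincides with our state (Proposition 3.5).
2. We prove that $J$ has a maximizer when $b$ and $c$ are lower semicontinuous and the problem is coercive. Under the hypotheses of [11] with $\inf b>0$, the maximum equals $\sup_{\mathcal N}J$ (Theorem 4.1).
3. We prove that every maximizer is regular (Theorem 5.1). Here we assume that $b>0$ is $C^2$, that $\Psi'$ is positive and continuous, and that $c=c_1(t,x)+c_2(x)$ with $c_1>0$ of class $C^2$ and $c_2\ge0$ lower semicontinuous. Each maximizer then has the decomposition above, without the restriction on the support, and is an $L^2_{\rm loc}$ function in the interior regions where $c_2$ is $C^2$. If $b$ and $c$ are positive constants, it is a function on the whole cylinder.

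Measure-valued harvesting strategies were introduced by Bressan and Shen [3] for the stationary one-dimensional problem, and a singular optimum is exhibited in [4]. For the stationary problem in several dimensions, existence is proved in [2] and necessary conditions in [5]. See also [10] for existence of measure-valued strategies. For $N=1$, the time-dependent problem is treated in [12], which proves well-posedness, existence and local uniqueness of the optimum. We know of no earlier regularity theorem for the time-dependent problem. Regularity of optimal potentials in elliptic problems with superlinear cost is studied in [7].

Several of our tools come from elsewhere. The use of $\log\varphi$, combined with the lower semicontinuity of the Dirichlet integral, is taken from [2, 11]. The selection of an extremal solution that uses only part of the measure parallels the reduced measures of [6]. The penalization centered at a given optimum follows Barbu [1].

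Our optimality system resembles a mean field game [16] with a density constraint, with the effort in the role of the pressure. Estimates by translation or differentiation and monotonicity are known for such games, as is regularity of the pressure in first order models [8, 14, 17]. Those problems are convex and have a nonnegative density. Here the problem is not convex, and the function that replaces the density may change sign. We handle the first difficulty through (1.3), and the second through a separation lemma.

Section 2 collects estimates for bounded efforts, and section 3 extends the state equation to measures. Section 4 proves existence of optimal strategies, and section 5 proves their regularity.

## 2. The state equation with bounded coefficients

Write $Q=(0,T)\times\Omega$ and $V=H^1(\Omega)$. Let $\mathcal M_+$ be the set of finite nonnegative Borel measures on $\overline Q$, and denote total variation by $\|\cdot\|$. The following hypotheses, which are weaker than those of [11], are in force throughout.

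**(H.1)** $\Omega\subset\mathbb R^N$, $N\ge1$, is a bounded connected open set of class $C^\infty$.

**(H.2)** $g(t,x,\varphi)=f(t,x,\varphi)\varphi$, where $f\in C^\infty(\overline Q\times\mathbb R)$ and $f(\cdot,\cdot,M)\le0$ for some $M>0$.

**(H.3)** $\varphi_0$ is measurable and $0<\varphi_*\le\varphi_0\le M$ for a constant $\varphi_*$.

Let $L$ bound $|f|$ and $|\partial_\varphi g|$ for $0\le\varphi\le M$. We often omit the arguments $t,x$. A measure may have mass at $t=T$, so we follow the population until $T'=T+1$. We set $Q'=(0,T')\times\Omega$, freeze $f$ after time $T$, and extend elements of $\mathcal M_+$ by zero.

We use freely the comparison principle and the global and local $W^{2,1}_p$ and Schauder estimates for the Neumann problem [15]. Let $P_s$ be the Neumann heat semigroup. Its kernel $p_s(x,x')$ is smooth, symmetric and positive, and $P_s1=1$. It is a strongly continuous contraction semigroup on $L^1$, $L^2$, $C(\overline\Omega)$, $V$ and $V'$. For $0<s\le1$,

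$$
\sqrt s\,\|\nabla P_sv\|_\infty+s\|\partial_sP_sv\|_\infty\le C\|v\|_\infty,\qquad
\|P_sv-v\|_r\le C\sqrt s\,\|\nabla v\|_r\quad(r=2,\infty).\tag{2.1}
$$

For the first estimate see [18, Chapter 3]. The second follows from the spectral theorem if $r=2$, and from the Gaussian upper bound [13, Chapter 3] if $r=\infty$.

**Lemma 2.1.** *Let $0\le a\in L^\infty(Q')$. Problem (1.1) with $\mu=a$ has a unique bounded weak solution $\varphi^a$ on $Q'$. It takes values in $(0,M]$, and*

$$
\|\varphi^a\|_{L^2(0,T';V)}\le C,\qquad \|\log\varphi^a\|_{L^2(0,T';V)}\le C(1+\|a\|_{L^1(Q')}).\tag{2.2}
$$

*Let $\psi\in C([0,T'];L^1(\Omega))$, with $0\le\psi\le M$, be of class $W^{2,1}_2$ away from $t=0$. If $\psi$ solves (1.1) with a coefficient $\hat a\in L^1(Q')$ of any sign, then*

$$
\|(\varphi^a-\psi)^\pm(t)\|_{L^1(\Omega)}\le C\|(\hat a-a)^\pm\|_{L^1(Q')},\qquad 0\le t\le T'.\tag{2.3}
$$

*The constants do not depend on $a$ or $\hat a$.*

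*Proof.* The functions $\varphi_*e^{-(L+\|a\|_\infty)t}$ and $M$ are an ordered sub- and supersolution. This gives existence and the pointwise bounds. Uniqueness holds because $g$ is locally Lipschitz. Testing with $\varphi^a$ gives the first bound in (2.2).

The function $u=\log\varphi^a$ solves

$$
\partial_tu-\Delta u=|\nabla u|^2+f(e^u)-a,\qquad\partial_\nu u=0.\tag{2.4}
$$

Integrate over $(0,t)\times\Omega$ and use $u\le\log M$. This bounds $\|\nabla u\|^2_{L^2(Q')}$ and $\sup_t\|u(t)\|_1$ by $C(1+\|a\|_{L^1})$. The Poincaré inequality completes (2.2).

Finally, $w=\varphi^a-\psi$ satisfies

$$
\partial_tw-\Delta w+aw=g(\varphi^a)-g(\psi)+(\hat a-a)\psi .
$$

Kato's inequality gives $\frac d{dt}\int w^\pm\le L\int w^\pm+M\int(\hat a-a)^\pm$, and (2.3) follows. ∎

We next introduce a regularization that commutes with the heat operator. For $0<\varepsilon<1$, fix $0\le\rho_\varepsilon\in C_c^\infty(0,\varepsilon)$ with integral one. For a finite signed measure $\sigma$ on $[0,T')\times\overline\Omega$, set

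$$
K_\varepsilon\sigma(t,x)=\int\rho_\varepsilon(t-s)\,p_{t-s}(x,x')\,d\sigma(s,x').
$$

This function is smooth, satisfies the Neumann condition, and vanishes near $t=0$. The operator $K_\varepsilon$ preserves order and does not increase total variation. Its adjoint is

$$
K_\varepsilon^*v(t)=\int\rho_\varepsilon(s)P_sv(t+s)\,ds,
$$

where $v$ is extended by zero. Both operators are contractions on $L^\infty(Q')$, $L^1(Q')$ and $L^2(0,T';V)$, and tend strongly to the identity in the last two spaces. If $v\in C(\overline{Q'})$, then $K^*_\varepsilon v\to v$ uniformly on $\overline Q$. Hence $K_\varepsilon\mu\overset{*}{\rightharpoonup}\mu$ for $\mu\in\mathcal M_+$.

A *test function* is a $v\in C^1(\overline{Q'})$ vanishing near $t=T'$. We say that $y\in L^2(0,T';V)$ *solves $\partial_ty-\Delta y=\sigma$ with datum $y_0\in L^\infty(\Omega)$* if, for all test functions,

$$
\iint_{Q'}(-y\,\partial_tv+\nabla y\cdot\nabla v)=\int v\,d\sigma+\int_\Omega y_0\,v(0).\tag{2.5}
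$$

**Lemma 2.2.** *If (2.5) holds, then*

$$
y_\varepsilon(t)=K_\varepsilon y(t)+\Big(\int_t^\infty\rho_\varepsilon\Big)P_ty_0
$$

*is smooth for $t>0$, equals $P_ty_0$ for small $t$, and satisfies $\partial_ty_\varepsilon-\Delta y_\varepsilon=K_\varepsilon\sigma$ and $\partial_\nu y_\varepsilon=0$. It obeys every constant upper or lower bound common to $y$ and $y_0$. Moreover $y_\varepsilon\to y$ in $L^2(0,T';V)$.*

*Proof.* Taking $v(s,x')=\rho_\varepsilon(t-s)p_{t-s}(x,x')$ in (2.5) gives

$$
(\partial_t-\Delta)K_\varepsilon y=K_\varepsilon\sigma+\rho_\varepsilon(t)P_ty_0 .
$$

The second summand of $y_\varepsilon$ cancels the last term, and it tends to zero in $L^2(0,T';V)$. The bounds hold because $y_\varepsilon(t,x)$ is an average of values of $y$ and $y_0$. ∎

## 3. The state equation with a measure as coefficient

In (2.4) the effort is a source term and no longer multiplies the unknown. This suggests the following notion.

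**Definition 3.1.** *A measurable function $\varphi:Q'\to(0,M]$ is a* trajectory *if $u=\log\varphi$ belongs to $L^2(0,T';V)$ and, for some $m\in\mathcal M_+$, solves*

$$
\partial_tu-\Delta u=|\nabla u|^2+f(\varphi)-m\tag{3.1}
$$

*with datum $\log\varphi_0$. The measure $m$, which is determined by $\varphi$, is its* effort *$E[\varphi]$.*

**Theorem 3.2.** *Assume (H.1)–(H.3) and let $\mu\in\mathcal M_+$.*

1. *Among the trajectories with $E[\varphi]\le\mu$ there is a smallest one, the* state *$\varphi^\mu$, and $\varphi^{K_\varepsilon\mu}\to\varphi^\mu$ in $L^1(Q')$ as $\varepsilon\to0$. Every trajectory satisfies $\varphi=\varphi^{E[\varphi]}$, so it is determined by its effort.*
2. *For $\hat\mu\in\mathcal M_+$ and a.e. $t$, $\|(\varphi^\mu-\varphi^{\hat\mu})^+(t)\|_{L^1(\Omega)}\le C\|(\hat\mu-\mu)^+\|$.*
3. *The state has a Borel representative $\tilde\varphi$, with values in $[0,M]$, such that $\partial_t\varphi^\mu-\Delta\varphi^\mu=g(\varphi^\mu)-\tilde\varphi\mu$ with datum $\varphi_0$. The* income *$I(\mu):=\int\tilde\varphi\,d\mu$ satisfies*
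$$
I(\mu)=\int_\Omega\varphi_0+\iint_{Q'}\big(\chi'\varphi^\mu+\chi\, g(\varphi^\mu)\big)\tag{3.2}
$$
*for every test function $\chi=\chi(t)$ equal to one on $[0,T]$.*
4. *If $\mu_n\overset{*}{\rightharpoonup}\mu$ in $\mathcal M_+$, there are a subsequence and $m\in\mathcal M_+$ with $E[\varphi^m]=m\le\mu$ such that $\varphi^{\mu_n}\to\varphi^m$ in $L^1(Q')$ and $I(\mu_n)\to I(m)$.*

For a bounded function $a$, (2.3) shows that the state is the solution of Lemma 2.1, and $I(a)=\iint_Qa\varphi^a$. In general, $\mu-E[\varphi^\mu]$ is effort that is spent without any effect on the population.

The proof rests on two lemmas. The first says that limits of solutions are trajectories. The second recovers each trajectory from its regularized effort.

**Lemma 3.3.** *Let $0\le a_n\in L^\infty(Q')$ converge weakly-$*$, as measures on $\overline{Q'}$, to $\mu\in\mathcal M_+$. Then a subsequence of $\varphi^{a_n}$ converges in $L^1(Q')$ to a trajectory $\varphi$ with $E[\varphi]\le\mu$.*

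*Proof.* By (2.2) and (2.4), $u_n=\log\varphi^{a_n}$ is bounded in $L^2(0,T';V)$, and $\partial_tu_n$ is bounded in $L^1(0,T';H^s(\Omega)')$ for large $s$. By the Aubin–Lions–Simon lemma [19, Corollary 4], a subsequence converges to some $u$ in $L^2(Q')$, a.e., and weakly in $L^2(0,T';V)$. Put $\varphi=e^u$ and

$$
\ell(v)=\iint_{Q'}\big(u\,\partial_tv-\nabla u\cdot\nabla v+v|\nabla u|^2+vf(\varphi)\big)+\int_\Omega v(0)\log\varphi_0 .
$$

For test functions $v\ge0$, (2.4) and weak lower semicontinuity give $\ell(v)\le\int v\,d\mu$.

We claim that also $\ell(v)\ge0$. Along a further subsequence, $a_n\varphi^{a_n}\overset{*}{\rightharpoonup}\pi$ with $0\le\pi\le M\mu$. Thus $\varphi$ solves $\partial_t\varphi-\Delta\varphi=g(\varphi)-\pi$ with datum $\varphi_0$. Let $\varphi_\varepsilon\in[0,M]$ be its regularization from Lemma 2.2. For $\delta>0$, the function $w=\log(\varphi_\varepsilon+\delta)$ satisfies

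$$
\partial_tw-\Delta w\le|\nabla w|^2+\frac{K_\varepsilon[g(\varphi)]}{\varphi_\varepsilon+\delta}.
$$

Test with $v\ge0$ and let $\varepsilon\to0$, using the strong convergence of $\nabla\varphi_\varepsilon$. Then let $\delta\to0$. Dominated convergence applies, because $\nabla\log(\varphi+\delta)=\frac{\varphi}{\varphi+\delta}\nabla u$ and $u\le\log(\varphi+\delta)\le\log(M+\delta)$. We obtain $\ell(v)\ge0$.

By the Riesz theorem, $\ell$ is a measure $m$ with $0\le m\le\mu$. This is (3.1). ∎

**Lemma 3.4.** *If $\varphi$ is a trajectory with effort $m$, then $\varphi^{K_\varepsilon m}\to\varphi$ in $L^1(Q')$.*

*Proof.* Apply Lemma 2.2 to $u=\log\varphi$, and set $\psi_\varepsilon=e^{u_\varepsilon}\le M$. Then $\psi_\varepsilon\to\varphi$ in $L^1(Q')$, and $\psi_\varepsilon$ solves (1.1) with coefficient $K_\varepsilon m-r_\varepsilon$, where

$$
r_\varepsilon=K_\varepsilon\big[|\nabla u|^2+f(\varphi)\big]-|\nabla u_\varepsilon|^2-f(\psi_\varepsilon).
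$$

Since $\nabla u_\varepsilon\to\nabla u$ in $L^2(Q')$, we have $r_\varepsilon\to0$ in $L^1(Q')$. By (2.3), $\psi_\varepsilon-\varphi^{K_\varepsilon m}\to0$ in $L^1(Q')$. ∎

*Proof of Theorem 3.2.* By Lemma 3.3, every sequence $\varepsilon\to0$ has a subsequence along which $\varphi^{K_\varepsilon\mu}$ tends to a trajectory $\varphi$ with $E[\varphi]\le\mu$. Let $\psi$ be any trajectory with $E[\psi]\le\mu$. By (2.3), $\varphi^{K_\varepsilon E[\psi]}\ge\varphi^{K_\varepsilon\mu}$, so Lemma 3.4 gives $\psi\ge\varphi$. Hence $\varphi$ is the smallest such trajectory, and the whole family converges. Together with Lemma 3.4, this proves (1).

Assertion (2) follows from (2.3) and $(K_\varepsilon\hat\mu-K_\varepsilon\mu)^+\le K_\varepsilon(\hat\mu-\mu)^+$.

For (3), let $\mu=\mu_a+\mu_s$ be the Lebesgue decomposition. Then $\varphi^{K_\varepsilon\mu}K_\varepsilon\mu_a\to\varphi^\mu\mu_a$ in $L^1$. Along a subsequence, $\varphi^{K_\varepsilon\mu}K_\varepsilon\mu_s$ tends to a measure between $0$ and $M\mu_s$. On a Lebesgue null Borel set carrying $\mu_s$, let $\tilde\varphi$ be the density of this measure with respect to $\mu_s$. Elsewhere let it be a Borel version of $\varphi^\mu$. The equation now follows by passing to the limit, and testing it with $\chi$ gives (3.2).

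For (4), choose $\varepsilon_n\to0$ with $\|\varphi^{K_{\varepsilon_n}\mu_n}-\varphi^{\mu_n}\|_{L^1}\to0$. Since $K_{\varepsilon_n}\mu_n\overset{*}{\rightharpoonup}\mu$, Lemma 3.3 provides a limit trajectory $\varphi$. Take $m=E[\varphi]$, and use (1) and (3.2). ∎

We now compare with [11]. Call $\mu\in\mathcal M_+$ *decomposable* if there are $\Phi_0\in L^1(Q)$ and $\Phi\in L^2(Q)^N$ such that

$$
\int v\,d\mu=\langle\mu,v\rangle:=\iint_Q(\Phi_0v+\Phi\cdot\nabla v)\qquad\text{for all }v\in C^1(\overline Q).\tag{3.3}
$$

The bracket makes sense on the algebra $\mathcal V=L^\infty(Q)\cap L^2(0,T;V)$. It is continuous along sequences that are bounded in $\mathcal V$ and converge in $L^1$. In particular $\langle\mu,v\rangle=\lim\int K_\varepsilon v\,d\mu$, so it is independent of the decomposition and is nonnegative for $v\ge0$.

As in [11, Definition 3.3], a *weak solution* of (1.1) is a function $\varphi\in\mathcal V$ such that

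$$
\iint_Q(-\varphi\,\partial_tv+\nabla\varphi\cdot\nabla v)+\langle\mu,\varphi v\rangle=\iint_Qg(\varphi)v+\int_\Omega\varphi_0v(0)\tag{3.4}
$$

for all $v\in C^1(\overline Q)$ vanishing near $t=T$.

**Proposition 3.5.** *If $\mu$ is decomposable, then $\varphi^\mu|_Q$ is the only weak solution of (1.1), and $I(\mu)=\langle\mu,\varphi^\mu\rangle$.*

*Proof.* For each test function $v$, (2.2) and the continuity of the bracket give

$$
\iint_{Q'}v\,\varphi^{K_\varepsilon\mu}K_\varepsilon\mu=\big\langle\mu,K_\varepsilon^*(v\varphi^{K_\varepsilon\mu})\big\rangle\longrightarrow\langle\mu,v\varphi^\mu\rangle .
$$

This proves (3.4) for $\varphi^\mu$. The choice $v=\chi$ gives the formula for $I$.

Let $w$ be the difference of two weak solutions, and let $\eta(t)\ge0$ be smooth and zero near $T$. Use $v=K_\varepsilon^*(\eta K_\varepsilon w)$ in the difference of the two equations. Since $K_\varepsilon w$ vanishes at $t=0$,

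$$
\iint w\,\partial_tv=\frac12\iint\eta'(K_\varepsilon w)^2 .
$$

Letting $\varepsilon\to0$, we find

$$
-\frac12\iint\eta'w^2+\iint\eta|\nabla w|^2+\langle\mu,\eta w^2\rangle\le L'\iint\eta w^2,
$$

where $L'$ is a Lipschitz constant of $g$ on the range of the two solutions. The second and third terms are nonnegative. Taking $\eta=e^{-2(L'+1)t}\eta_0$, with $\eta_0$ a nonincreasing cutoff, yields $w=0$. ∎

## 4. Existence of an optimal strategy

The payoff is now defined on all of $\mathcal M_+$ by $J(\mu)=I(\mu)-\Psi(\int c\,d\mu)$. The admissible class is

$$
\mathcal A=\Big\{\mu\in\mathcal M_+:\ \int_{S\times\overline\Omega}b\,d\mu\le|S|\ \text{ for every interval }S\subset[0,T]\Big\}.
$$

For $\mu=dt\otimes\mu_t$, this is the constraint (1.3). We assume the following.

**(H.4)** $\Psi:[0,\infty)\to\mathbb R$ is continuous and nondecreasing, and $\Psi(\infty):=\lim_{s\to\infty}\Psi(s)=\infty$.

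**(H.5)** The Borel functions $b,c:\overline Q\to[0,\infty]$ satisfy one of two conditions:

- (a) $b\ge b_*>0$, and $b(t,\cdot)$ and $c(t,\cdot)$ are lower semicontinuous for every $t$;
- (b) $b$ and $c$ are lower semicontinuous on $\overline Q$, and $b+c>0$ everywhere.

**Theorem 4.1.** *Assume (H.1)–(H.5).*

1. *$J$ attains its maximum over $\mathcal A$ at a measure $\mu^*$ with $E[\varphi^{\mu^*}]=\mu^*$.*
2. *If $b\ge b_*>0$ and $b,c\in L^1(0,T;C(\overline\Omega))$, the maximum equals the supremum of $J$ over the bounded admissible functions with compact support in $Q$.*

The class $\mathcal N$ of [11] lies between these functions and $\mathcal A$. By Proposition 3.5, our functional agrees on $\mathcal N$ with that of [11]. Thus (2) gives $J(\mu^*)=\sup_{\mathcal N}J$.

**Lemma 4.2.** *Let $b\ge b_*>0$, $b\in L^1(0,T;C(\overline\Omega))$ and $\mu\in\mathcal A$. There are bounded functions $a_\varepsilon\in\mathcal A$, with compact support in $Q$, such that $a_\varepsilon\overset{*}{\rightharpoonup}\mu$ and $I(a_\varepsilon)\to I(\mu)$.*

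*Proof.* The constraint gives $\mu=dt\otimes\mu_t$, with (1.3) and $\mu_t(\overline\Omega)\le1/b_*$. Extend $b$ by zero to negative times. For $0<t<T$,

$$
B_\varepsilon(t):=\int_\Omega b(t)\,K_\varepsilon\mu(t)\,dx\le1+\frac1{b_*}\int\rho_\varepsilon(s)\,\|P_sb(t)-b(t-s)\|_\infty\,ds .
$$

The last term tends to zero in $L^1(0,T)$, by the continuity of translations and of $P_s$.

Choose a compact set $Q_\varepsilon\subset Q$ with $\iint_{Q\setminus Q_\varepsilon}K_\varepsilon\mu\le\varepsilon$, and set

$$
a_\varepsilon=\frac{\mathbf 1_{Q_\varepsilon}K_\varepsilon\mu}{\max\{1,B_\varepsilon\}}\in\mathcal A .
$$

The function $K_\varepsilon\mu(t)$ has mass at most $1/b_*$ and vanishes for $t>T+\varepsilon$. Hence $\|a_\varepsilon-K_\varepsilon\mu\|_{L^1(Q')}\to0$. We conclude by (2.3), Theorem 3.2(1) and (3.2). ∎

*Proof of Theorem 4.1.* By (3.2), $I$ is bounded on $\mathcal M_+$. Since $0\in\mathcal A$, (H.4) shows that $\int c\,d\mu_n$ is bounded along a maximizing sequence. Also $\int b\,d\mu_n\le T$. In both cases of (H.5) we have $\inf(b+c)>0$, so we may assume that $\mu_n\overset{*}{\rightharpoonup}\mu$.

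We claim that

$$
\int h\,d\mu\le\liminf_n\int h\,d\mu_n\tag{4.1}
$$

for $h=c$ and for $h=\mathbf 1_Sb$, where $S$ is an interval open in $[0,T]$. In case (b) this holds because $h$ is lower semicontinuous.

In case (a), the time marginals of $\mu_n$ and $\mu$ are at most $dt/b_*$. By density, $\int v\,d\mu_n\to\int v\,d\mu$ for every $v\in L^1(0,T;C(\overline\Omega))$. The functions

$$
h_j(t,x)=\min\Big\{j,\ \inf_{x'}\big(h(t,x')+j|x-x'|\big)\Big\}
$$

belong to this space, being measurable in $t$ by the projection theorem. They increase to $h$, which proves (4.1).

In particular $\mu\in\mathcal A$. Let $m\le\mu$ be given by Theorem 3.2(4). Then $m\in\mathcal A$, $I(m)=\lim I(\mu_n)$ along a subsequence, and $\int c\,dm\le\liminf\int c\,d\mu_n$. So $\mu^*=m$ is a maximizer.

Under the assumptions of (2), the density argument above gives $\iint c\,a_\varepsilon\to\int c\,d\mu^*$ for the functions of Lemma 4.2. Therefore $J(a_\varepsilon)\to J(\mu^*)$. ∎

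*Remark 4.3.* The hypotheses of [11] allow $b$ to vanish. However, the compactness argument there uses a bound in $L^\infty(0,T;\mathcal M(\overline\Omega))$, which the constraint supplies when $\inf b>0$. For $b=0$, atoms in time cannot be avoided, as the classical most rapid approach path [9] shows.

Take $b=0$, $f=1-\varphi$, $\varphi_0=M=1$, $\Psi(s)=s$ and a constant $c\in(0,1)$. For $\varphi=\varphi^\mu=e^u$ and a.e. $t>T$, (3.1) and (3.2) give

$$
J(\mu)=|\Omega|-\int_\Omega(\varphi-cu)(t)+\int_0^t\!\!\int_\Omega\big[(\varphi-c)(1-\varphi)-c|\nabla u|^2\big]-c\,\|\mu-E[\varphi]\| .
$$

Let $t\downarrow T$. All terms are maximal exactly when $\mu=E[\varphi]$, $\varphi=\bar\varphi:=(1+c)/2$ in $Q$, and $\varphi(T+)=c$. Hence the only maximizer is

$$
\Big[\log(1/\bar\varphi)\,\delta_0+(1-\bar\varphi)\,dt+\log(\bar\varphi/c)\,\delta_T\Big]\otimes dx .
$$

## 5. Regularity of the optimal strategies

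We replace (H.5) with a stronger hypothesis, which still allows marine parks of any shape.

**(H.6)** $b\in C^2(\overline Q)$ is positive, and $\Psi\in C^1([0,\infty))$ has positive derivative. Moreover $c(t,x)=c_1(t,x)+c_2(x)$, where $c_1\in C^2(\overline Q)$ is positive and $c_2:\overline\Omega\to[0,\infty]$ is lower semicontinuous.

**Theorem 5.1.** *Assume (H.1)–(H.4) and (H.6). Let $\mu^*$ be any maximizer of $J$ over $\mathcal A$, and let $\varphi^*$ be its state.*

1. *The state is bounded away from zero in $Q$, and*
$$
\log\varphi^*\in H^1_{\rm loc}(0,T;V),\qquad\mu^*\in L^2_{\rm loc}(0,T;V').
$$
*The measure $\mu^*$ is decomposable, with $\Phi_0\in L^\infty(0,T;L^1(\Omega))$ and $\Phi\in L^\infty(0,T;L^2(\Omega))^N$. In particular, $\varphi^*$ is the only weak solution of (1.1) for $\mu^*$.*
2. *If $c_2$ is finite and $C^2$ in an open set $\omega\subset\Omega$, then the restriction of $\mu^*$ to $(0,T)\times\omega$ is a function in $L^2_{\rm loc}((0,T)\times\omega)$.*
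3. *If $c_2=0$ and $\partial_\nu b=\partial_\nu c=0$ on $(0,T)\times\partial\Omega$, then $\mu^*$ is a function, and*
$$
\mu^*\in L^\infty(0,T;L^1(\Omega))\cap L^2_{\rm loc}(0,T;L^2(\Omega)).
$$

The proof has three parts.

- We approximate $\mu^*$ by maximizers of penalized problems, for which the optimality system can be differentiated.
- We derive second order estimates for $\log\varphi$, weighted by the marginal income $z$ of the effort.
- We show that the region where $z$ is small or negative stays at a fixed distance from the fishing region. The state is therefore uniformly smooth there, and the weight can be removed.

The last point depends on the next lemma, whose constant is independent of the size of $a$.

**Lemma 5.2.** *Let $A\ge1$ and $0<q_0\le1$. There is $d=d(\Omega,A,q_0)>0$ with the following property. Let $0\le a\in L^\infty(Q)$, and let $q$ solve*

$$
-\partial_tq-\Delta q+aq=r\ \text{ in }Q,\qquad\partial_\nu q=0,\qquad q(T)=1 .
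$$

*Suppose that $|q|,|r|\le A$ and that $a=0$ a.e. on $\{q<q_0\}$. Then the subsets $\{q\ge q_0\}$ and $\{q\le q_0/2\}$ of $\overline Q$ are at distance at least $d$.*

*Proof.* The function $q$ is continuous. Extend it by $1$ for $t>T$, and put $y=(q_0-q)^+$. Since $aq\ge0$, we have $-\partial_tq-\Delta q\le A$. Since $a=0$ where $y>0$, Kato's inequality gives the same inequality for $y$. Hence

$$
q(t)\le P_sq(t+s)+As,\qquad y(t)\le P_sy(t+s)+As\qquad(t,s\ge0).\tag{5.1}
$$

Fix $(t,x)$ with $q(t,x)\ge q_0$. By (5.1), the function $h(s)=P_s[q(t+s)](x)+As$ is nondecreasing, and $q_0\le h\le2A$ on $[0,1]$. Let $l\ge2$ be an integer. By telescoping, one of the $l$ numbers $s=l^{-2},\dots,l^{-l-1}$ satisfies

$$
h(ls)-h(s)\le2A/l .
$$

For this $s$, set $W=P_{(l-1)s}q(t+ls)+A(l-1)s$. Then $W\ge q(t+s)$, and

$$
P_s[W-q(t+s)](x)=h(ls)-h(s)\le 2A/l,\qquad P_sW(x)=h(ls)-As\ge q_0-As .
$$

By (2.1), $\|\nabla W\|_\infty\le C(ls)^{-1/2}$, and therefore $P_s[\,|W-W(x)|\,](x)\le Cl^{-1/2}$. In particular $W(x)\ge q_0-Cl^{-1/2}$. Now

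$$
y(t+s)\le(q_0-W(x))^++|W-W(x)|+\big(W-q(t+s)\big),
$$

so $P_s[y(t+s)](x)\le Cl^{-1/2}$.

Let $(t',x')\in\overline Q$ be within distance $d\le s/2$ of $(t,x)$. By (5.1) and (2.1),

$$
y(t',x')\le P_{t+s-t'}[y(t+s)](x')+2As\le Cl^{-1/2}+Cd/s\le Cl^{-1/2}+Cd\,l^{\,l+1}.
$$

Here $C$ depends only on $\Omega$ and $A$. Choose $l$ large and then $d\le l^{-l-1}/2$ small, so that the right-hand side is less than $q_0/2$. Then $q(t',x')>q_0/2$. ∎

*Proof of Theorem 5.1.* Assertion (2) is local. For $\zeta\in C_c^\infty(\omega)$ with $0\le\zeta\le1$, we may replace $(c_1,c_2)$ by $(c_1+\zeta c_2,(1-\zeta)c_2)$. After shrinking $\omega$, we can thus assume in (2) that $c_2=0$ on $\omega$. From now on, double integrals are over $Q$.

**Step 1: penalized problems.** Let $c_{2,n}\ge0$ be Lipschitz functions increasing to $c_2$, and put $c^n=c_1+c_{2,n}$. Choose $e_j\in C^\infty(\overline Q)$ with $\partial_\nu e_j=0$ and $\|e_j\|_{C^2}\le2^{-j}$, whose span is dense in $C(\overline Q)$. Suitable multiples of $P_{1/l}$ applied to monomials will do. Set

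$$
\Gamma(\mu)=\sum_j\Big(\int e_j\,d(\mu-\mu^*)\Big)^2 .
$$

This functional is weakly-$*$ continuous on bounded sets and vanishes only at $\mu^*$.

By Lemma 4.2 and $c^n\le c$, there are bounded $\hat a_n\in\mathcal A$ with

$$
I(\hat a_n)-\Psi\Big(\iint c^n\hat a_n\Big)-\Gamma(\hat a_n)\ge J(\mu^*)-\frac1n .
$$

Take $R_n\ge\max\{n,\|b\hat a_n\|_\infty\}$, and let

$$
\mathcal K_n=\Big\{\alpha\in L^2(\Omega):\ 0\le\alpha\le R_n,\ \int_\Omega\alpha\le1\Big\}.
$$

Among the functions $a$ with $b(t)a(t)\in\mathcal K_n$ for a.e. $t$, maximize

$$
J_n(a)=I(a)-\Psi\Big(\iint c^na\Big)-\Gamma(a)-\frac1{2R_n^2}\iint(ba)^2 .
$$

These functions form a convex, weakly-$*$ compact subset of $L^\infty(Q)$. On this set $I$ is weakly-$*$ continuous, by the Aubin–Lions lemma and the uniqueness in Lemma 2.1. So a maximizer $a_n$ exists. The last term of $J_n$ is at most $T/(2R_n)$ in absolute value, whence $\liminf J_n(a_n)\ge J(\mu^*)$. In particular, $\iint c^na_n$ is bounded.

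Along a subsequence, $a_n\overset{*}{\rightharpoonup}\mu\in\mathcal A$ and $\varphi^{a_n}\to\varphi^m$, with $m\le\mu$ as in Theorem 3.2(4). Since $c^n$ is continuous and increases to $c$, we have $\liminf\iint c^na_n\ge\int c\,d\mu$. Therefore

$$
J(\mu^*)\le I(m)-\Psi\Big(\int c\,d\mu\Big)-\Gamma(\mu)\le J(m)\le J(\mu^*).
$$

It follows that $\Gamma(\mu)=0$. Since $c>0$ and $\Psi$ is strictly increasing, also $m=\mu$. Thus

$$
a_n\overset{*}{\rightharpoonup}\mu^*,\qquad\varphi^{a_n}\to\varphi^*\ \text{ in }L^1(Q).\tag{5.2}
$$

**Step 2: the optimality system.** We drop the index $n$ from $a$, $R$ and $\varphi=\varphi^a$. Let $q$ solve

$$
-\partial_tq-\Delta q+aq=\partial_\varphi g(\varphi)\,(q-1),\qquad\partial_\nu q=0,\qquad q(T)=1 .\tag{5.3}
$$

The function $\psi=1-q$ solves $-\partial_t\psi-\Delta\psi+(a-\partial_\varphi g)\psi=a$ with $\psi(T)=0$. By comparison, $0\le\psi\le e^{L(T-t)}$, so $1-e^{LT}\le q\le1$.

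A bounded feasible variation $\dot a$ produces a variation $\dot\varphi$ satisfying

$$
\partial_t\dot\varphi-\Delta\dot\varphi+(a-\partial_\varphi g)\dot\varphi=-\varphi\dot a,\qquad\partial_\nu\dot\varphi=0,\qquad\dot\varphi(0)=0 .
$$

Testing with $\psi$ shows that the variation of $I$ is $\iint z\dot a$, where $z:=q\varphi$. Define

$$
\gamma=\Psi'\Big(\iint c^na\Big)c^n+2\sum_j\Big(\int e_j\,d(a-\mu^*)\Big)e_j,\qquad Z=\frac{z-\gamma}b,\qquad\alpha=ba .
$$

The first order condition says that $\iint(Z-R^{-2}\alpha)(\tilde\alpha-\alpha)\le0$ for all competitors $\tilde\alpha$. In other words, $\alpha(t)$ is the $L^2(\Omega)$ projection of $R^2Z(t)$ onto $\mathcal K_n$. Explicitly,

$$
\alpha=\beta(Z-\lambda(t)),\qquad\beta(s)=\min\{R,R^2s^+\},\tag{5.4}
$$

where $\lambda(t)$ is the least $\lambda\ge0$ with $\int_\Omega\beta(Z(t)-\lambda)\le1$. This definition implies $|\lambda(t)-\lambda(t')|\le\|Z(t)-Z(t')\|_\infty$.

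For fixed $n$, we obtain the following regularity on compact subsets of $(0,T)\times\overline\Omega$. The functions $\varphi$ and $q$ are Hölder continuous, hence so is $a$, by (5.4). By the Schauder estimates, $\varphi$ and $q$ are classical solutions. Then $Z$, $\lambda$ and $a$ are Lipschitz. Difference quotients in time give $\partial_t\varphi,\partial_tq\in W^{2,1}_p$ for every $p<\infty$, and elliptic regularity gives $\varphi,q\in L^p_tW^{3,p}_x$. This justifies the differentiations below.

Put $u=\log\varphi$, $F(t,x,u)=f(t,x,e^u)$ and $G(t,x,u)=g(t,x,e^u)$. From (2.4), (5.3) and the identity $q\nabla\varphi-\varphi\nabla q=2z\nabla u-\nabla z$, we get

$$
\begin{aligned}
\partial_tu&=\Delta u+|\nabla u|^2+F-a,\\
\partial_tz&=-\Delta z+2\operatorname{div}(z\nabla u)+G_u-zF_u,
\end{aligned}
\qquad\partial_\nu u=\partial_\nu z=0 .\tag{5.5}
$$

**Step 3: uniform bounds.** From here on, $n$ is large and constants do not depend on $n$.

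By (5.2), the series in $\gamma$ tends to zero in $C^2(\overline Q)$. The factor $\Psi'(\iint c^na)$ stays in a compact subset of $(0,\infty)$. Hence $\gamma\ge\gamma_0$ for some $\gamma_0\in(0,\varphi_*]$, and $\partial_t\gamma$ and $\partial_t^2\gamma$ are bounded. In the setting of (2), $\gamma$ is bounded in $C^2([0,T]\times\omega)$. In the setting of (3), it is bounded in $C^2(\overline Q)$ and $\partial_\nu\gamma=0$.

By (5.4) and $q\le1$,

$$
\gamma_0\le\gamma<z\le\varphi\le M\quad\text{and}\quad q\ge q_0:=\gamma_0/M\qquad\text{on }\{a>0\}.\tag{5.6}
$$

In particular $a=0$ where $\varphi<\gamma_0$. Testing the state equation with $(\gamma_0e^{-Lt}-\varphi)^+$ gives $\varphi\ge\kappa:=\gamma_0e^{-LT}$. Testing (5.3) with $q$ bounds $\nabla q$ in $L^2(Q)$. Combining these facts with (2.2), (5.5) and the constraint, we obtain

$$
\|u\|_\infty+\|z\|_\infty+\|\nabla u\|_{L^2(Q)}+\|\nabla z\|_{L^2(Q)}+\|\partial_tz\|_{L^2(0,T;V')}+\sup_t\|a(t)\|_{L^1(\Omega)}\le C .\tag{5.7}
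$$

Let $D$ denote one of $\partial_t,\partial_{x_1},\dots,\partial_{x_N}$. By (5.6) and Lemma 5.2, $a$ vanishes in a neighborhood of fixed size of the set $\{q\le q_0/2\}$. In that neighborhood, $\varphi$ is a bounded solution of $\partial_t\varphi=\Delta\varphi+g(\varphi)$ with Neumann conditions. Local parabolic estimates and $\varphi\ge\kappa$ then bound $|\nabla Du|$ on $\{q\le q_0/2,\ t\ge\tau\}$, for each $\tau>0$. On $\{q>q_0/2\}$ we have $z\ge z_0:=\kappa q_0/2$. Consequently

$$
z\,|\nabla Du|^2\ge z_0|\nabla Du|^2-C_\tau\qquad\text{a.e. in }(\tau,T)\times\Omega .\tag{5.8}
$$

**Step 4: the differentiated system.** Set $k=Du$ and $w=Dz$. A subscript $D$ denotes the derivative at fixed $u$. From (5.5),

$$
\begin{aligned}
\partial_tk&=\Delta k+2\nabla u\cdot\nabla k+F_uk+F_D-Da,\\
\partial_tw&=-\Delta w+2\operatorname{div}(w\nabla u+z\nabla k)-F_uw+(G_{uu}-zF_{uu})k+G_{uD}-zF_{uD}.
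\end{aligned}\tag{5.9}
$$

Multiply the first equation by $w$ and the second by $k$, and add. The terms $F_ukw$ cancel, and we find

$$
2z|\nabla k|^2\le\operatorname{div}\mathbf j-\partial_t(kw)+F_Dw-w\,Da+C(1+k^2),\tag{5.10}
$$

where

$$
\mathbf j=w\nabla k-k\nabla w+2kw\nabla u+2zk\nabla k .
$$

We integrate (5.10) against $\eta^2$, with a cutoff $\eta\ge0$, in three situations:

- (T) $D=\partial_t$ and $\eta\in C_c^\infty(0,T)$;
- (I) $D=\partial_{x_i}$ and $\eta\in C_c^\infty((0,T)\times\omega)$, in the setting of (2);
- (B) $D=\partial_{x_i}$ and $\eta\in C_c^\infty(0,T)$, in the setting of (3).

In (I) and (B) we sum over $i$. Constants may depend on $\eta$.

In all three situations,

$$
\iint\eta^2\,D\alpha\,DZ\ge0 .\tag{5.11}
$$

In (I) and (B) the integrand is nonnegative, because $\beta$ is nondecreasing and $\lambda$ does not depend on $x$. In (T), the monotonicity of projections gives $\int_\Omega(\alpha(t')-\alpha(t))(Z(t')-Z(t))\ge0$. We divide by $(t'-t)^2$ and let $t'\to t$.

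Put $\theta=Db/b$ and $\xi=D\gamma-\theta\gamma$. Then $D\alpha\,DZ=(Da+\theta a)(w-\theta z-\xi)$, which can be rearranged as

$$
-w\,Da=-D\alpha\,DZ-2\theta z\,Da+\theta D(az)-\xi\,Da-\theta a(\theta z+\xi).
$$

Multiply by $\eta^2$ and integrate the third and fourth terms by parts. In (B) no boundary terms appear, because $\partial_\nu b=\partial_\nu\gamma=0$. By Step 3, and in particular (5.6), the functions $\theta$, $D\theta$, $\xi$ and $D\xi$ are bounded on $\{a>0\}\cap\operatorname{supp}\eta$. So the last three terms contribute at most $C\iint a\le C$. Using (5.8), (5.10) and (5.11), we arrive at

$$
2z_0\iint\eta^2|\nabla k|^2\le C+\iint\Big[\eta^2\operatorname{div}\mathbf j+\partial_t(\eta^2)\,kw+\eta^2F_Dw+C\eta^2k^2-2\eta^2\theta z\,Da\Big].\tag{5.12}
$$

**Step 5: the estimate in time.** In situation (T), let $X=\|\eta\nabla k\|_{L^2(Q)}$ and $Y=\|\eta k\|_{L^2(Q)}$. The divergence in (5.12) integrates to zero, by the Neumann conditions. By (5.7), $w=\partial_tz$ is bounded in $L^2(0,T;V')$ and $F_t(\cdot,\cdot,u)$ is bounded in $L^2(0,T;V)$. So the second and third terms contribute at most $C(1+X+Y)$.

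For the last term, we express $\partial_ta$ through (5.9) and integrate by parts:

$$
\iint\eta^2\theta z\,\partial_ta=\iint\Big[k\,\partial_t(\eta^2\theta z)-\eta^2\nabla k\cdot\nabla(\theta z)+\eta^2\theta z\,(2\nabla u\cdot\nabla k+F_uk+F_t)\Big].
$$

Since $\theta\in C^1(\overline Q)$, (5.7) bounds this in absolute value by $C(1+X+Y)$. Therefore

$$
X^2\le C(1+X+Y^2).\tag{5.13}
$$

To absorb $Y^2$, we use the bound on $\|a(t)\|_{L^1(\Omega)}$ at each time. We have $\varphi k=\Delta\varphi+g-a\varphi$, and $P_\delta$ maps $L^2(\Omega)$ boundedly into $V\cap L^\infty(\Omega)$. By (2.1), at each time,

$$
\begin{aligned}
\kappa\|k\|_2^2&\le\int_\Omega(\Delta\varphi+g-a\varphi)P_\delta k+\int_\Omega\varphi k\,(k-P_\delta k)\\
&\le C_\delta(1+\|\nabla\varphi\|_2)\|k\|_2+C\sqrt\delta\,\|k\|_2\|\nabla k\|_2 .
\end{aligned}
$$

Hence $Y\le C_\delta+C\sqrt\delta\,X$. Inserting this in (5.13), with $\delta$ small, gives

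$$
\|\eta\,\partial_tu\|_{L^2(0,T;V)}\le C .\tag{5.14}
$$

**Step 6: the estimate in space.** In situations (I) and (B), let $X=\|\eta\nabla^2u\|_{L^2(Q)}$. An integration by parts gives

$$
\iint\eta^2|\nabla u|^4=-\iint u\operatorname{div}\big(\eta^2|\nabla u|^2\nabla u\big)\le C\iint\eta|\nabla u|^2\big(\eta|\nabla^2u|+|\nabla u|\big).
$$

From this, the first equation in (5.5), and (5.14), we deduce

$$
\big\|\eta|\nabla u|^2\big\|_{L^2(Q)}+\|\eta a\|_{L^2(Q)}\le C(1+X).\tag{5.15}
$$

Now $k$ and $w$ are components of $\nabla u$ and $\nabla z$. So the second, third and fourth terms in (5.12) are bounded, by (5.7). Summed over $i$, the last term equals

$$
2\iint a\operatorname{div}\Big(\eta^2z\,\frac{\nabla b}{b}\Big)\le C+C\|\eta a\|_{L^2(Q)}\|\nabla z\|_{L^2(Q)}\le C(1+X).
$$

It remains to treat the divergence term. In (I) it equals $-\sum_i\iint\nabla(\eta^2)\cdot\mathbf j$. We integrate the part containing $k\nabla w$ by parts once more. By (5.7) and (5.15), the result is at most

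$$
C\iint(|\nabla u|+|\nabla z|)\big(\eta|\nabla^2u|+\eta|\nabla u|^2+|\nabla u|\big)\le C(1+X).
$$

In (B) it is a boundary integral. On $\partial\Omega$, the vectors $\nabla u$ and $\nabla z$ are tangent. Differentiating $\partial_\nu u=0$ along a tangent vector $e$ gives $\nabla^2u(\nu,e)=-\mathrm{II}(\nabla u,e)$, where $\mathrm{II}$ is the second fundamental form. The same holds for $z$. Since $\mathrm{II}$ is symmetric,

$$
\sum_i\mathbf j\cdot\nu=\nabla^2u(\nu,\nabla z)-\nabla^2z(\nu,\nabla u)+2z\,\nabla^2u(\nu,\nabla u)=-2z\,\mathrm{II}(\nabla u,\nabla u).
$$

The trace inequality $\int_{\partial\Omega}|\nabla u|^2\le C\|\nabla u\|_2(\|\nabla u\|_2+\|\nabla^2u\|_2)$ again gives the bound $C(1+X)$.

In both situations, then, $X^2\le C(1+X)$. By (5.15),

$$
\|\eta a\|_{L^2(Q)}\le C .\tag{5.16}
$$

**Step 7: passage to the limit.** Assertions (2) and (3) follow from (5.2) and (5.16) by weak compactness. The $L^\infty(0,T;L^1)$ bound in (3) comes from the constraint. In the same way, (5.2), (5.7) and (5.14) give $\varphi^*\ge\kappa$ and $\log\varphi^*\in H^1_{\rm loc}(0,T;V)$.

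The functions $a\varphi=\Delta\varphi+g-\varphi\,\partial_tu$ are bounded in $L^2_{\rm loc}(0,T;V')$. Since $|\int av|\le\kappa^{-1}\int a\varphi|v|$ for $v\in V$, the same is true of $a$. Hence $\mu^*=dt\otimes\mu_t^*$ belongs to $L^2_{\rm loc}(0,T;V')$.

For a.e. $t$, let $l(t)$ be the least positive integer such that $\|\mu_t^*-P_{1/l(t)}\mu_t^*\|_{V'}\le1$. It exists by strong continuity, and it is measurable in $t$. Let $y(t)\in V$ be the Riesz representative of this difference, so that $\|y(t)\|_V\le1$. Then (3.3) holds with

$$
\Phi_0(t)=P_{1/l(t)}\mu_t^*+y(t),\qquad\Phi(t)=\nabla y(t).
$$

Since $\|P_s\mu^*_t\|_{L^1(\Omega)}\le1/\min b$, these functions have the stated bounds. Proposition 3.5 completes the proof. ∎

*Remark 5.3.* A marine park corresponds to $c_2=0$ on a closed set $\Sigma\subset\overline\Omega$ and $c_2=\infty$ elsewhere. By Theorem 5.1, the singular part of any optimal strategy is then carried by $(0,T)\times\partial\Sigma$, with the boundary taken in $\mathbb R^N$. This agrees with the simulations in [11, section 5.1]. We do not prove the conjecture made there that the border of the park carries positive mass. Nor do we claim that the optimal strategy is unique, or that the $L^2$ bounds hold up to $t=0$ and $t=T$.
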